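# The sequence of bounds of $p$-step formulations for vehicle routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-step formulations of the capacitated vehicle routing problem interpolate between the vehicle flow formulation and the set partitioning formulation. Their linear relaxation bound $z_p$ cannot decrease when $p$ is multiplied by an integer, but it may decrease when $p$ grows in other ways. In this paper, we ask which sequences $z_1,z_2,\ldots$ occur and how far the bound can fall. For general costs, the sequences that occur are exactly the nonnegative, eventually constant sequences that are monotone under divisibility. Metric costs obey a further law: $p\,z_p$ is nondecreasing. This gives the exact worst-case loss for every pair of step lengths, and it is always less than one half. For the load-indexed version of the formulation, we determine the worst-case loss up to a constant factor. In both versions, metric instances still realize every ordering of $z_2,\ldots,z_N$ that is compatible with divisibility.

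## 1 Introduction

Exact methods for the capacitated vehicle routing problem (CVRP) depend on the bound given by a linear relaxation. Formulations with one variable per arc are small but weak. Formulations with one variable per route are strong but have a hard pricing problem.

Munari, Dollevoet and Spliet [5] connected these two types through the $p$-step formulations, whose variables are partial paths with $p$ arcs. They proved that the bounds satisfy $z_p\le z_{p'}$ when $p$ divides $p'$. For all other $p<p'$, they gave an instance with $z_{p'}<z_p$ and an instance with $z_{p'}>z_p$. Hence, a user who increases $p$ may obtain a weaker bound. It is natural to ask how much weaker it can be and, more generally, what the whole sequence of bounds of one instance can look like.

For general costs, we show that divisibility is the only restriction on an eventually constant sequence of nonnegative numbers. For example, $z_2$ can equal the integer optimum while $z_p=0$ for all odd $p$ up to any prescribed limit.

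For metric costs, we prove that $p\,z_p\le(p+1)z_{p+1}$, for arbitrary demands, capacity and fleet size. It follows that
$$z_{p'}\ \ge\ \Big(1-\frac{p'\bmod p}{p'}\Big)z_p\qquad(p<p'),$$
and this factor is best possible for every pair $p,p'$. The triangle inequality limits the size of the decreases, but it does not limit their pattern. Up to an additive constant, metric instances realize all values of $z_2,\ldots,z_N$ that respect divisibility.

The closest work besides [5] is the journal paper [1] by the same authors. It attaches an initial load to each partial path and shows that, in this model too, the bound is monotone under divisibility and may otherwise increase, decrease or stay the same. We treat both models. The comparisons in [1] and [5] concern two step lengths at a time. We are not aware of an earlier description of the attainable sequences, or of an earlier limit on the size of a decrease.

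Some of our ingredients come from elsewhere. The instances that attain our worst-case factor are essentially the clustered instances of [5, Proposition 3.5]; the new fact is that no metric instance is worse. In the load-indexed model we use the radial lower bound of Haimovich and Rinnooy Kan [4]. Our constructions exploit the known fact that a walk that revisits a cluster pays for only a fraction of an entry, which You [6] has recently analyzed for $ng$-routes. The question about attainable sequences is modeled on the one answered in [3] for the convergence curves of GMRES.

Section 2 recalls the two models. Section 3 characterizes the sequences of bounds for general costs. Section 4 bounds the loss for metric costs, and Section 5 constructs symmetric and metric instances with prescribed bounds.

## 2 The $p$-step formulations

The customers are $1,\ldots,n$, with demands $0<q_i\le Q$. The nodes $0$ and $n+1$ represent the depot and have no demand. No arc enters $0$, leaves $n+1$, or goes from $0$ to $n+1$. Arc costs $c_{ij}$ are nonnegative, there are $K$ vehicles, and instances are assumed to be feasible. An instance is *metric* if, with $0$ and $n+1$ identified, the costs are symmetric and satisfy the triangle inequality. Distinct customers may be at distance zero.

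A *$p$-step* is an elementary path of total demand at most $Q$ that either has exactly $p$ arcs, or starts at $0$ and has between $1$ and $p$ arcs. A step $s$ has first node $i_s$, last node $j_s$, cost $c_s$ and total demand $q(s)$. Let $e_i^s=1$ if $i$ is a node of $s$ other than the last, and $e_i^s=0$ otherwise. Let $P_p$ be the polytope of weights $\lambda\ge0$ on the $p$-steps that satisfy, for every customer $i$,
$$\sum_s e_i^s\lambda_s=1,\tag{2.1}$$
$$\sum_{s:\,i_s=i}\lambda_s=\sum_{s:\,j_s=i}\lambda_s.\tag{2.2}$$
The *flow* $x_{ij}$ is the total weight of the steps that use arc $(i,j)$. Every customer has inflow $1$ and outflow $1$. The cost of $\lambda$ is $c(\lambda)=\sum_s c_s\lambda_s$.

### 2.1 Two ways of imposing capacity

The bound $z_p$ of [5] is the minimum of $c(\lambda)$ over $\lambda\in P_p$ and $\varphi$, subject to
$$\sum_j x_{0j}\le K,\tag{2.3}$$
$$\varphi_i-\varphi_j+(Q+q_j)x_{ij}\le Q,\qquad q_i\le\varphi_i\le Q,\tag{2.4}$$
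for all customers $i\ne j$. The corresponding constraints of [5] for depot arcs always hold with $\varphi_0=0$ and $\varphi_{n+1}=Q$.

In the *load-indexed* model of [1], which we take with an unlimited fleet, each step also carries an initial load. Copies of one path with different initial loads can be merged by averaging these loads. The bound $\hat z_p$ is therefore the minimum of $c(\lambda)$ over those $\lambda\in P_p$ that admit numbers $0\le d_s\le Q-q(s)$, with $d_s=0$ if $i_s=0$, such that for every customer $i$
$$\sum_{s:\,i_s=i}(d_s+q_i)\lambda_s\ \ge\ \sum_{s:\,j_s=i}(d_s+q(s))\lambda_s.\tag{2.5}$$

We call a sequence $(f_p)$ *divisor-monotone* if $f_p\le f_{p'}$ whenever $p$ divides $p'$. Both $(z_p)$ and $(\hat z_p)$ are divisor-monotone, and for $p\ge n+1$ each equals the corresponding set partitioning bound; see [5, Propositions 3.1, 3.2 and 3.4] and [1].

### 2.2 Basic operations

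*Cutting.* Suppose that a walk starts at $0$, or that its number of arcs is a multiple of $p$. Working from its end, we cut it into pieces of $p$ arcs and possibly one shorter initial piece. If the pieces are $p$-steps, together they contribute to the flows and to (2.1)–(2.2) exactly as the walk does. Suppose also that the initial load of the walk plus its demand, counted with repetitions, is at most $Q$. Then the same is true for (2.5), if each piece receives the load accumulated before it.

*Shifting.* Adding $h$ to the cost of each arc between customers, and $h/2$ to the cost of each depot arc, increases all bounds by $nh$.

*Penalizing.* Let $\pi$ be an affine function that is nonnegative on $P_p$ and vanishes somewhere on it. Since $P_p$ has finitely many vertices, for large $M$ the minimum of $c+M\pi$ over $P_p$ equals the minimum of $c$ over the face $\pi=0$. In particular, we may describe an instance by listing some arcs and giving all others a large cost $M$. Lower bounds over $P_p$ then need only be proved for solutions on the listed arcs. One $M$ serves all $p$, because only finitely many of the polytopes are distinct.

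*Enlarging the capacity.* Suppose that $n+1$ can be reached from the last node of every step used by $\lambda$, through a sequence of used steps. Then (2.5) can be satisfied for all large $Q$. Indeed, for each used step $s$ that ends at a customer $i$, send the amount $(q(s)-q_i)\lambda_s$ along such a sequence. Then let $d_{s'}\lambda_{s'}$ be the total amount sent through each step $s'$.

## 3 Bounds for general costs

We first show that the known properties of the sequence of bounds are its only properties.

**Proposition 3.1.** *Let $N\ge2$, and let $(f_p)_{p\ge1}$ be a nonnegative divisor-monotone sequence with $f_p=F$ for all $p>N$. There is an instance with $n=8+(N-1)(N-2)$ customers, unit demands and $Q=K=n$, such that*
$$z_p=\hat z_p=f_p\qquad\text{for all }p\ge1.$$
*Its integer optimum is $F$.*

**Proof.** We have $f_1\le f_p\le f_{p(N+1)}=F$. By shifting, we may assume that $f_1=0$.

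Take two *gates* $g,g'$ and three *pairs* $\{a_i,b_i\}$, $i=1,2,3$. For each $t=2,\ldots,N$, take two *tails* $A_t$ and $B_t$. Each is a directed path consisting of $t-2$ new customers followed by $n+1$, so $A_2$ and $B_2$ are just the node $n+1$. We list the following arcs.

- Cost $F$: from $0$ to each of the six pair nodes.
- Cost $f_t$: from each $a_i$ to the first node of $A_t$.
- Cost $0$: from $0$ to each gate, from each gate to each pair node, both arcs inside each pair, and from each $b_i$ to the first node of each $B_t$.
- Cost $0$: the arcs of the tails, and the arcs from $0$ to the first nodes of $A_t$ and $B_t$ for $t\ge3$.

We begin with solutions of cost $f_p$. Tails that are not mentioned are served by their own routes, at no cost.

- For $p=1$, give weight $1/3$ to each of the walks $(0,g,a_i,b_i,n+1)$ and $(0,g',a_i,b_i,a_i,b_i,n+1)$, $i=1,2,3$.
- For $2\le p\le N$, give weight $1/3$ to each of the walks $(0,g,a_i,b_i,a_i,A_p)$ and $(0,g',b_i,a_i,b_i,B_p)$, $i=1,2,3$.
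- For $p>N$, use the routes $(0,g,a_1,b_1,n+1)$, $(0,g',a_2,b_2,n+1)$ and $(0,a_3,b_3,n+1)$. This is an integer solution.

Cutting produces elementary pieces. In the second case this is because the last piece starts at the middle one of the three visits to the pair. Each walk has demand at most $\max\{5,N+2\}\le Q$, so (2.5) holds. Constraint (2.3) is redundant for $K=n$.

For (2.4), let $\varphi$ be $1$ at the gates, $2$ at each $a_i$, $3$ at each $b_i$, and $3+j$ at the $j$th customer of a tail. Arcs with no flow satisfy (2.4), as do arcs along which $\varphi$ increases by at least $1$. The remaining arcs $(b_i,a_i)$ have flow at most $2/3$, and $1+\frac23(Q+1)\le Q$.

It remains to show that $c(\lambda)\ge f_p$ for every $\lambda\in P_p$ on the listed arcs. This is clear for $p=1$, so let $p\ge2$. By (2.2), $\lambda$ decomposes into weighted concatenations of steps, each of which is closed or leads from $0$ to $n+1$. A closed one would lie inside a pair. This is impossible, because its steps have at least three distinct nodes. Each of the other walks enters at most one pair, and does so only once.

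If a walk contains consecutive nodes $u,v,u$, then two of its steps meet at $v$. All steps except the first have $p$ arcs, so the number of arcs from this visit of $v$ to the end of the walk is a multiple of $p$. This cannot hold at two consecutive visits, so no walk makes four visits to a pair. Hence, a walk that visits $a_i$ more than once visits it exactly twice, and it ends with $a_i,b_i,a_i,A_t$ for some multiple $t$ of $p$.

Let $\mu$ be the total weight of the walks that visit some $a_i$ twice. Let $\nu$ be the flow from $0$ directly to the pairs. The gates send flow $2$ to the pairs, so the walks that enter a pair have total weight $2+\nu$. Counting the visits to $a_1,a_2,a_3$ gives $3\le2+\nu+\mu$. Since $f_t\ge f_p$ for multiples $t$ of $p$,
$$c(\lambda)\ \ge\ F\nu+f_p\mu\ \ge\ f_p(\nu+\mu)\ \ge\ f_p.\qquad\square$$

Together with the properties recalled in Section 2.1, this gives a characterization.

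**Corollary 3.2.** *In either model, a sequence is the sequence of bounds of a CVRP instance if and only if it is nonnegative, divisor-monotone and eventually constant.*

The example in the introduction has $f_p=0$ for odd $p\le N$ and $f_p=1$ otherwise.

## 4 Bounds for metric costs

For metric costs, steps can be shortcut and reversed as well as cut. This makes it possible to compare step lengths that do not divide each other.

### 4.1 The exact worst-case loss

**Proposition 4.1.** *For every metric instance and every $p\ge1$,*
$$p\,z_p\le(p+1)\,z_{p+1}.$$

**Proof.** The case $p=1$ follows from $0\le z_1\le z_2$. Let $p\ge2$, and let $(\lambda,\varphi)$ be an optimal solution with $(p+1)$-steps, with flows $x$. We replace each step $s=(v_0,\ldots,v_\ell)$ by the following paths, each with weight $\lambda_s/p$.

- If $v_0\ne0$, then $\ell=p+1$. For $j=1,\ldots,p-1$, take the path $s^j$ obtained by deleting $v_j$ from $s$. Also take $(v_0,\ldots,v_p)$ and its reverse $(v_p,\ldots,v_0)$.
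- If $v_0=0$, take $p-1$ copies of $s$. If $\ell\ge2$, also take the reversed route $(0,v_{\ell-1},\ldots,v_1,n+1)$.

All these paths are elementary and have demand at most $q(s)$. Those in the first case are $p$-steps, and those in the second case can be cut into $p$-steps.

A customer with $e_i^s=1$ is a non-last node of exactly $p$ of the paths that replace $s$. Any other customer is a non-last node of none. So (2.1) is preserved. At each customer, the contribution of $s$ to the difference of the two sides of (2.2) is multiplied by $(p-1)/p$. So (2.2) is preserved. The flow out of $0$ does not increase, which gives (2.3).

In the first case, each of the $p+1$ paths costs at most $c_s$. In the second case, the reversed route costs at most $2c_s$. The new solution therefore costs at most $\frac{p+1}{p}z_{p+1}$.

We still have to satisfy (2.4) for the new flows $x'$. Fix an arc $(i,j)$ between customers.

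If $s$ uses $(i,j)$, then at most $p-1$ of its replacements do. Indeed, exactly $p$ of them leave $i$, and one of these leaves along another arc. This is $s^1$ if $i=v_0$, and the reversed path or route otherwise.

If $s$ does not use $(i,j)$, then at most one of its replacements does, and this requires $e_i^s=1$. By (2.1), the steps with $e_i^s=1$ that do not use $(i,j)$ have total weight $1-x_{ij}$. With $\theta=1-2/p\in[0,1)$, we obtain
$$x'_{ij}\le\frac{p-1}{p}x_{ij}+\frac1p(1-x_{ij})=\theta x_{ij}+\frac{1-\theta}{2}.$$
Define $\varphi'_i=\theta\varphi_i+(1-\theta)Q$. Then $q_i\le\varphi'_i\le Q$, and
$$\varphi'_i-\varphi'_j+(Q+q_j)x'_{ij}\le\theta Q+(1-\theta)\frac{Q+q_j}{2}\le Q.\qquad\square$$

Combining $z_p\le z_{mp}$ with repeated use of Proposition 4.1 gives the following.

**Corollary 4.2.** *Let $p'=mp+k$ with $m\ge1$ and $0\le k<p$. For every metric instance,*
$$z_p\le\frac{p'}{mp}\,z_{p'}=\Big(1+\frac{k}{p'-k}\Big)z_{p'}.$$
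*This factor is smaller than $2$.*

The instances of [5, Proposition 3.5] show that the factor cannot be improved. We repeat the short computation, with equidistant clusters, in order to extend it to the load-indexed model.

**Proposition 4.3.** *Let $p'=mp+k$ with $m\ge1$ and $1\le k<p$. There is a metric instance with $z_p/z_{p'}=p'/(mp)$. There are also metric instances with $\hat z_p/\hat z_{p'}\ge p'/(mp)-\varepsilon$, for every $\varepsilon>0$.*

**Proof.** Take $m+1$ clusters of $p$ customers each, with unit demands, $K=n$ and $Q\ge n$. Distances are $0$ within a cluster, and all other distances are $1$. Every $p$-step costs at least $1$ and has at most $p$ non-last customers. So $z_p,\hat z_p\ge n/p$.

Spread a total weight $n/p'$ uniformly over the paths that visit $m$ entire clusters, one after another, and then $k+1$ customers of the remaining cluster. By symmetry, this is a point of $P_{p'}$. Its cost is $nm/p'$. Each customer sends flow $m/p'\le1/2$ out of its cluster, so every arc has flow at most $1-1/p'\le Q/(Q+1)$. Thus $\varphi\equiv Q$ satisfies (2.4), and Corollary 4.2 holds with equality.

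Now mix this point, with an arbitrarily small coefficient, with the average of all routes through all $n$ customers, cut into $p'$-steps. Every customer then starts a used step that ends at $n+1$. Enlarging the capacity gives the second claim. $\square$

### 4.2 The load-indexed model

The replacement in Proposition 4.1 need not preserve (2.5). A different one gives a factor whose excess over $1$ is at most four times the excess in Proposition 4.3.

**Proposition 4.4.** *Let $p'=mp+k$ with $m\ge1$ and $1\le k<p$. For every metric instance,*
$$\hat z_p\le\Big(1+\frac{4k}{p'-1}\Big)\hat z_{p'}\le3\,\hat z_{p'}.$$

**Proof.** The second inequality follows from $p'\ge2k+1$. Since $\hat z_p\le\hat z_{mp}$, we may assume that $p'=p+k$. Let $(\lambda,d)$ be an optimal solution with $p'$-steps. Let $r_i$ be the distance from node $i$ to the depot, and let $\deg_s(i)$ be the number of arcs of $s$ incident with $i$. Put
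$$\rho_s=\frac1Q\sum_i\deg_s(i)\,q_ir_i.$$

We first prove the radial bound
$$\sum_s\lambda_s\rho_s=\frac2Q\sum_iq_ir_i\le\hat z_{p'}.\tag{4.1}$$
The load of $s$ on its arc $(i,j)$ is $d_s$ plus the demand of $s$ up to and including $i$. Let $y_{ij}\le Qx_{ij}$ be the $\lambda$-weighted sum of these loads. By (2.1), (2.2) and (2.5), the net outflow of $y$ at customer $i$ is at least $q_i$. Since $\sum x_{ij}(r_i-r_j)=0$,
$$\sum_iq_ir_i\le\sum y_{ij}(r_i-r_j)\le Q\sum x_{ij}(r_i-r_j)^+=\frac Q2\sum x_{ij}|r_i-r_j|\le\frac Q2\hat z_{p'}.$$
This proves (4.1).

Steps that start at $0$ are simply cut into $p$-steps. Let $\theta=k/(p'-1)$. We replace every other step $s=(v_0,\ldots,v_{p'})$ by weighted walks that can be cut into $p$-steps. The replacement keeps the contributions to (2.1) and (2.2). It also keeps the contribution to the left side of (2.5), and does not increase the contribution to the right side. Its cost is at most
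$$\lambda_s\big(c_s+2\theta(c_s+\rho_s)\big).\tag{4.2}$$
Summing (4.2) and using (4.1) will prove the proposition.

*Case $k\ge2$.* Let $I=\{v_1,\ldots,v_{p'-1}\}$. Spread the weight $\lambda_s$ uniformly over the paths obtained from $s$ by deleting $k$ nodes of $I$, all with initial load $d_s$. Each node of $I$ now lacks $\theta\lambda_s$ in (2.1).

Let $u$ be a node of $I$ nearest to the depot, and let $h=\lfloor Q/q(I)\rfloor\ge Q/(2q(I))$. Consider the walk that goes from $0$ to $u$, follows the cyclic order of $I$ until each node has been visited $h$ times, and then goes to $n+1$. Its demand is at most $Q$. Its pieces are elementary, because $|I|\ge p+1$. Its cost is at most $2hc_s+2r_u$. Give it weight $\theta\lambda_s/h$. This restores (2.1), and (4.2) follows from $r_u/h\le2q(I)r_u/Q\le\rho_s$.

*Case $k=1$.* Here $\theta=1/p$. Give weight $\lambda_s/p$ to each of the paths $s^1,\ldots,s^{p-1}$ from Proposition 4.1, and to the walk
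$$W=(v_0,v_1,\ldots,v_p,v_{p-1},\ldots,v_1,v_{p+1}).$$
This keeps the contributions to (2.1) and (2.2). The walk $W$ has two elementary pieces, costs at most $3c_s$, and has demand $q(W)=q(s)+\sum_{j=1}^{p-1}q_{v_j}$. So the $p$ walks have mean demand $q(s)$.

If $q(W)\le Q$, give each of these walks $V$ the initial load $d_s(Q-q(V))/(Q-q(s))$. These loads are admissible and have mean $d_s$. Both sides of (2.5) are unchanged, and (4.2) holds.

If $q(W)>Q$, use the two paths $(v_0,\ldots,v_{p-1},n+1)$ and $(0,v_1,\ldots,v_{p+1})$ in place of $W$. Give initial load $d_s$ to all paths that start at $v_0$. The requirements on (2.1), (2.2) and (2.5) are again met.

To bound the cost, let $u$ be a node of $s$ nearest to the depot. Bound each of the two depot arcs by the path along $s$ to $u$ and from there to the depot. In total, each arc of $s$ is counted at most three times, so the two paths cost at most $3c_s+2r_u$. Finally, $Q<q(W)\le\sum_i\deg_s(i)q_i$ gives $r_u\le\rho_s$, and (4.2) follows. $\square$

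## 5 Symmetric instances with prescribed bounds

The instances of Section 3 have asymmetric costs. With symmetric costs, a fractional solution can turn back at the end of any step, so we need another way to control where the steps end.

In this section, an edge stands for two opposite arcs of equal cost, and its flow is the sum of their flows. The edges at a customer carry total flow $2$. Steps may be read from either end. Listed edges have cost $0$ unless stated otherwise.

Fix $N\ge2$ and a nonnegative divisor-monotone sequence $f_1,\ldots,f_N$. Let $L=4\operatorname{lcm}(1,\ldots,N)$, so that $L\ge N+5$. For $t=0,\ldots,N$, let *track* $t$ be a path $w^t_2,w^t_3,\ldots,w^t_{2L-2}$. Delete the edge $w^0_Lw^0_{L+1}$. For $t=1,\ldots,N$, add two *cross edges*:
$$w^0_L\,w^t_{L+t+1}\ \text{ of cost }0,\qquad w^t_{L+t}\,w^0_{L+1}\ \text{ of cost }f_t.$$

*Splicing at $t$* means using these two edges in place of $w^t_{L+t}w^t_{L+t+1}$. It covers all track nodes by $N+1$ disjoint paths of total cost $f_t$. Two of these paths have $2L-4\pm t$ edges, and the others have $2L-4$ edges.

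We will attach further nodes at the ends $w_2^t$ and $w_{2L-2}^t$ of the tracks. Call $\lambda\in P_p$ *anchored* if it uses only listed edges, all its steps that meet a track have $p$ edges, and the following holds at each such end $w$:

> The steps that use an edge between $w$ and a node outside the tracks have total weight $1$. Each of them reaches $w$ from outside after exactly two edges and, if $p>2$, continues along the track.

**Proposition 5.1.** *If $2\le p\le N$ and $\lambda\in P_p$ is anchored, then its cost on the cross edges is at least $f_p$.*

**Proof.** Number the nodes of a track from one of its ends, giving that end position $2$. Let $v$, at position $J$, be the first node incident with a cross edge. All track edges up to $v$ have flow $1$.

The steps that enter from outside have weight $1$ and stop at position $p$. They carry all the flow that reaches this position from that side. So every step that uses the next edge has an end at position $p$, and these steps run to position $2p$. Continuing in this way, we see that the steps using the edge just before $v$ have total weight $1$, and each has an end at the largest multiple of $p$ below $J$.

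First take $v=w^t_{L+t}$, with $J=L+t$. If $p$ does not divide $t$, these steps pass through $v$ and use all of its flow. So no step has an end at $v$.

Next take $v=w^0_{L+1}$, reached from $w^0_{2L-2}$, with $J=L-1$. The steps go exactly one edge beyond $v$, so each has an end at some $w^t_{L+t}$. By the previous paragraph, $p$ divides $t$. Hence one unit of flow uses edges of cost $f_t\ge f_p$. $\square$

The simplest way to anchor a solution uses large demands. The result shows that symmetry alone does not limit the loss.

**Proposition 5.2.** *There is an instance with symmetric costs such that $z_p=f_p$ for $p=1,\ldots,N$.*

**Proof.** By shifting, assume that $f_1=0$. Join the two ends of each track by a path through three new customers $\alpha,\beta,\alpha'$, in this order. The customers $\alpha,\alpha'$ have demand $N+1$, and all others have demand $1$. Let $Q=2N+1$ and $K=n$. No depot edge is listed.

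Splice at $t=p$, and extend each of the $N+1$ paths by two edges at both ends. The lengths become $2L$ or $2L\pm p$. Cut these walks into pieces of $p$ edges. Each piece is elementary and contains at most one large customer, so it is a $p$-step. Give it weight $1/2$ in each direction. This is a point of $P_p$ of cost $f_p$, and $\varphi\equiv Q$ satisfies (2.4). Hence $z_p\le f_p$, which settles $p=1$.

Now let $p\ge2$, and let $\lambda\in P_p$ use listed edges only. No step contains both $\alpha$ and $\alpha'$. A step that uses $\alpha\beta$ therefore has an end at $\beta$ and passes through $\alpha$, so this edge has flow at most $1$. The same holds for $\alpha'\beta$. The two flows sum to $2$, so both equal $1$, and these steps use all the flow at $\alpha$ and $\alpha'$. Thus $\lambda$ is anchored, and Proposition 5.1 applies. $\square$

To cover unit demands and the load-indexed model, we anchor the solution by elementarity instead.

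**Proposition 5.3.** *There are a metric instance with unit demands and a constant $C$ such that*
$$z_p=\hat z_p=C+f_p\qquad\text{for }p=2,\ldots,N.$$

**Proof.** For each track, add three *pairs*, each consisting of two customers joined by an edge. Also add two *feeders*, each a path $u_2,\ldots,u_{L-1}$. Join $w^t_2$ to both nodes of the first pair, and $w^t_{2L-2}$ to both nodes of the second pair. Join the node $u_2$ of each of the two feeders to all six pair nodes. We call these four neighbors of the pairs *ports*. Finally, join the nodes $u_{L-1}$ of all feeders to the depot and to one another. Let $K=n$ and $Q\ge n$, so that $P_p$ does not depend on $Q$.

Let $2\le p\le N$. Every $p$-step that uses the edge $e$ of a pair also uses an edge that leaves the pair. The edges leaving the pair carry flow $4-2x_e$, so $x_e\le4/3$ on $P_p$. If equality holds, every used step that meets the pair uses $e$ and exactly one leaving edge. Such a step has $e$ as its first or last edge.

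Let $\pi$ be the flow on unlisted edges plus the sum of $4/3-x_e$ over all pair edges. Then $\pi\ge0$ on $P_p$.

*Every $\lambda\in P_p$ with $\pi=0$ is anchored.* Consider a port $w$, and let $w'$ be the next node on its track or feeder. These nodes and the tracks are more than $N$ edges away from the depot, so all steps that meet them have $p$ edges. Let $y$ be the flow between $w$ and the pairs. The edge $ww'$ has flow $2-y$. Each pair has leaving flow $4/3$, so the values of $y$ at the four ports sum to $4$.

Suppose that $p\ne3$. A step that uses $ww'$ has an end at $w$ or two edges before $w$. So it reaches $w'$ after one or three edges, and it passes through $w'$. Hence $2(2-y)\le2$, that is, $y\ge1$.

Suppose that $p=3$. A step that reaches $w$ from a pair has one edge left. It cannot enter a pair with this edge, so it continues to $w'$. Hence $y\le2-y$, that is, $y\le1$.

In both cases, all four values equal $1$. An end of a track is adjacent to only one pair, so a step that arrives from this pair can only continue along the track. Thus $\lambda$ is anchored, and its cost is at least $f_p$.

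*A solution with $\pi=0$ and cost $f_p$.* Splice at $t=p$. Extend each of the $N+1$ paths at both ends through the two nodes of the adjacent pair. Extend each feeder to the depot at one end. At its other end, extend it through the first, second or third pair with probabilities $1/6$, $1/6$ and $2/3$. In every extension, the two orders of the pair are equally likely. Use these probabilities as weights.

Each pair is entered with total weight $4/3$. Each of its nodes is an interior node with weight $2/3$ and an end with weight $2/3$, so it has flow $2$. All paths have length $L$, $2L$ or $2L\pm p$. Cut them into $p$-steps and divide each weight equally between the two directions. This is a point of $P_p$ with $\pi=0$ and cost $f_p$.

Arc flows are at most $2/3$, so $\varphi\equiv Q$ satisfies (2.4). Every path ends at a pair node or at the depot, and every pair node starts a path to the depot. Enlarging the capacity therefore gives (2.5), for all $p=2,\ldots,N$ at once.

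*Metric costs.* Penalize $\pi$ with a large $M\ge\max_t f_t$. Up to an additive constant, this gives cost $M$ to the unlisted edges and cost $-M$ to the pair edges. Then shift by $h=4M$. Costs between customers now lie in $[3M,5M]$. Depot edges cost $2M$ at the nodes $u_{L-1}$ and $3M$ elsewhere, and any two nodes $u_{L-1}$ are at distance $4M$. All triangle inequalities hold. $\square$

**Corollary 5.4.** *Let $p_1,\ldots,p_{N-1}$ be an ordering of $2,\ldots,N$ in which every number precedes its proper multiples. There is a metric instance with unit demands such that $z_{p_1}<\cdots<z_{p_{N-1}}$ and $\hat z_{p_1}<\cdots<\hat z_{p_{N-1}}$.*

For example, $z_5<z_3<z_2<z_6<z_4$ occurs. By Corollary 4.2, the constant $C$ in Proposition 5.3 cannot in general be omitted.

## 6 Conclusions

For general costs, we have characterized the sequences of $p$-step bounds in both models. For metric costs, $p\,z_p$ is nondecreasing, and this determines the worst-case loss for every pair of step lengths. It also gives a guarantee for the strategy, suggested in [5], of increasing $p$ during the solution process: a move from $p$ to $p+k$ loses at most a fraction $k/(p+k)$ of the bound.

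Some questions remain open. In the load-indexed model, we have shown only that the worst ratio over all $p<p'$ lies between $2$ and $3$, and we do not know whether $p\,\hat z_p$ is nondecreasing. The instances of Section 5 have size exponential in $N$, whereas those of Section 3 have quadratic size. Our results concern relaxations without additional cuts. Finally, the proofs in Section 4 reverse paths, so they do not cover time windows or the general partial path relaxations of [2].
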